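# Holding the Action Is Enough: Minimax Offline Reinforcement Learning from a Deterministic Logging Policy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Many historical control datasets come from a digital controller that computes its action from the state and holds it until the next sample. Such logs contain one action per state, so the coverage conditions of offline reinforcement learning fail. Even exact drift measurements cannot reveal the effect of any other action. We prove that ordinary transitions can. For single-input control-affine diffusions on the $d$-torus, $d\ge2$, with isotropic noise of unknown level, every non-constant analytic logging policy identifies the entire controlled generator once the hold time $\tau$ is below a constant. For $s$-smooth coefficients with $s>d/2+5$, one closed-loop trajectory of $N$ steps gives regret $N^{-2s/(2s+d+4)}$ up to logarithms, simultaneously for all bounded rewards that are strongly concave in the action. No randomized or adaptive experiment has a better exponent. For Morse logging policies and independent transitions, we determine the minimax regret jointly in $N$ and $\tau$. Up to logarithms it is $(N\tau^2)^{-2s/(2s+d)}+N^{-2s/(2s+d+4)}$, capped at one.

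**INDEX TERMS** Closed-Loop Identification, Minimax Rates, Offline Reinforcement Learning, Stochastic Optimal Control.

## I. INTRODUCTION

Chemical plants, vehicles and dosing devices evolve in continuous time and are commonly run by a fixed feedback rule. The safety concerns that motivate offline Reinforcement Learning (RL) also discourage randomizing that rule. The recorded action is then a function $a=\beta(x)$ of the recorded state.

Hoischen et al. [1] give an end-to-end theory of offline RL for diffusions with drift $f(x)+G(x)a$. They learn the generator from drift measurements and solve the resulting Hamilton–Jacobi–Bellman (HJB) equation. Their block-separation condition [1, Assumption VII.3] asks the logged actions to vary enough to separate $f$ from $G$. For drift measurements some such condition is unavoidable. Under a deterministic policy they show only $f+\beta G$, which is unchanged by
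$$(f,G)\mapsto(f-\beta g,\;G+g)\qquad\text{for any vector field } g. \tag{1}$$
The Euler transition kernel has the same invariance.

The true transition kernel does not. While the action is held, noise moves the state, and the state–action pair leaves the graph of $\beta$. We show that the endpoints of these unobserved excursions determine $G$ nonparametrically. At a fixed hold time they do so at the rate of the best designed experiment. The information lies in terms that a finite-difference analysis counts as discretization error.

**Contributions.**

1. We prove global identifiability and stability of the controlled generator under deterministic logging (Theorem V.2).
2. We obtain a reward-free regret bound from one closed-loop trajectory, with no coverage assumption on states or actions (Theorem VI.1). Its exponent is optimal among all data-collection schemes with the same hold time (Theorem VI.2).
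3. We determine the minimax regret jointly in sample size and hold time, up to logarithms. Infinitesimal data incur constant regret, and there is a sharp scale below which faster sampling hurts (Corollary VI.3).

**Organization of the paper.** Section II reviews earlier work and Section III sets up the problem. Section IV relates regret to model error. Section V gives the estimator and the stability theorem, and Section VI gives the rates. Section VII contains examples. Full proofs are in the appendix.

## II. LITERATURE REVIEW

### A. CONTINUOUS-TIME OFFLINE RL

The guarantees of [1] assume block separation and leave lower bounds and trajectory data open. Mou [2] proves oracle inequalities for elliptic diffusions in norms induced by the behavior policy. Under deterministic logging, those norms give no weight to other actions. Yao et al. [3] give a local end-to-end guarantee for policy iteration with linear features, fitted to increments at the logged state–action pairs. Blanchet et al. [4] obtain fast online regret from self-exploring greedy policies in a parametric Euler model. None of these results resolves the nonparametric ambiguity (1).

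### B. LEARNING WITHOUT OVERLAP

Pessimism weakens uniform overlap to coverage of the optimal policy [5], which still fails here. In bandit problems, deterministic logs have been exploited near decision boundaries [6] and through the randomness of user responses [7].

The corresponding difficulty in system identification is classical [8]. The closest idea to ours is output over-sampling [9]: measuring a linear plant several times during each hold restores closed-loop identifiability. Finite-sample results are also available for linearly parameterized analytic systems [10]. Our model is nonparametric, and we use no measurement inside the hold interval.

### C. STATISTICAL AND ANALYTIC TOOLS

Estimating an uncontrolled diffusion at a fixed sampling interval is an ill-posed inverse problem [11], [12]. Those analyses use the fact that the transition operator is the exponential of one generator. Here its rows come from different generators. We instead combine blow-up with a Liouville theorem, following the strategy of Simon [13]. The estimator is a multiscale fit in the spirit of Nemirovski [14]. The principle that regret is quadratic in the estimation error is well known [4], [15].

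## III. PRELIMINARIES

**Notation.** The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $\sigma=d/2$. Functions on a torus are identified with periodic functions on $\mathbb R^d$. We write $\mathcal C^\alpha=B^\alpha_{\infty,\infty}(\mathbb R^d)$ for the Hölder–Zygmund space, with norm $\|\cdot\|_\alpha$, and $\|\cdot\|_\infty$ for the supremum norm. For $N\ge2$, put $\delta_N=\sqrt{\log N/N}$. Constants $c,C>0$ may depend on $d,s,B,B',\beta,\rho$, introduced below. They depend on $\tau$ only when it appears as a subscript.

### A. CONTROLLED DIFFUSIONS

The state obeys
$$dX_t=\big(f(X_t)+G(X_t)a_t\big)\,dt+\sqrt{2\epsilon}\,dW_t,\qquad a_t\in[-1,1], \tag{2}$$
with generator $L^a=\epsilon\Delta+(f+aG)\cdot\nabla$.

**Assumption III.1 (Dynamics).** Fix a non-integer $s>d/2+5$ and $B\ge2$. The unknown parameter $\theta=(f,G,\epsilon)$ lies in
$$\Theta=\{\|f\|_s\le B,\ \|G\|_s\le B,\ 1/B\le\epsilon\le B\}.$$

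We use Aronson's bounds [16] throughout. For a bounded measurable drift and $0<t\le1$, the transition density on $\mathbb R^d$ lies between $ct^{-\sigma}e^{-C|x-y|^2/t}$ and $Ct^{-\sigma}e^{-c|x-y|^2/t}$.

### B. LOGGED DATA

**Assumption III.2 (Logging policy).** The known policy $\beta:\mathbb T^d\to[-1,1]$ is smooth, and for some $m\ge1$,
$$\textstyle\sum_{1\le|\nu|\le m}|\partial^\nu\beta(x)|>0\quad\text{for all }x.$$

Every non-constant real-analytic policy qualifies. So does every Morse policy, meaning one whose critical points are nondegenerate.

The data are $(x_i,\beta(x_i),y_i)_{i\le N}$. Here $y_i$ is the state reached from $x_i$ after holding the action $\beta(x_i)$ for time $\tau\le1$. Its conditional density is denoted by $q_\theta(x_i,\cdot)$. We consider two schemes.

- *Independent transitions:* the pairs are i.i.d., and $x_i$ has an unknown density in $\mathcal M=\{\mu:\ \int\mu=1,\ \mu\ge1/B',\ \|\mu\|_{\sigma+1}\le B'\}$. We take $B'$ large enough that $1\in\mathcal M$.
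- *One trajectory:* $x_1$ is arbitrary and $x_{i+1}=y_i$.

We write $J_{\theta,\mu}(x,y)=\mu(x)q_\theta(x,y)$.

### C. REINFORCEMENT LEARNING

Let $\mathcal R$ be the set of $C^1$ rewards $r(x,a)$ such that $|r|\le2$ and $a\mapsto r(x,a)+a^2/2$ is concave. Fix a discount $\rho>0$. A measurable feedback $\boldsymbol\pi:\mathbb T^d\to[-1,1]$, applied in continuous time, has value
$$V^{\boldsymbol\pi}=(\rho-L^{\boldsymbol\pi})^{-1}r(\cdot,\boldsymbol\pi).$$
With $V^\star=\sup_{\boldsymbol\pi}V^{\boldsymbol\pi}$, its regret is
$$\operatorname{Reg}_{\theta,r}(\boldsymbol\pi)=\int_{\mathbb T^d}(V^\star-V^{\boldsymbol\pi})\,dx .$$

### D. PROBLEM STATEMENT

We seek a method with three properties.

**(P1) No exploration:** it uses only the data above.

**(P2) Reward-free:** one fitted generator serves all of $\mathcal R$.

**(P3) Optimality:** its regret matches a lower bound up to logarithms.

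## IV. THE OPTIMAL CONTROL PERSPECTIVE

Let $\mathcal D(\lambda,x)=\max_{|a|\le1}\{a\lambda+r(x,a)\}$. The maximizer is $\partial_\lambda\mathcal D$, and it is $1$-Lipschitz in $\lambda$. By the classical theory of nondegenerate controlled diffusions [17], $V^\star$ is the unique $C^2$ solution of
$$\rho V=\epsilon\Delta V+f\cdot\nabla V+\mathcal D(G\cdot\nabla V,\cdot), \tag{3}$$
and $\boldsymbol\pi^\star=\partial_\lambda\mathcal D(G\cdot\nabla V^\star,\cdot)$ is optimal.

**Proposition IV.1 (Model error and regret).** *Let $\theta,\hat\theta\in\Theta$ and $r\in\mathcal R$. Let $\hat V,\hat{\boldsymbol\pi}$ be the optimal value and policy of $\hat\theta$. Put $e=|\hat f-f|+|\hat G-G|+|\hat\epsilon-\epsilon|$. Then*
$$\|\hat V-V^\star\|_{C^1}\le C\|e\|_\infty,\qquad \operatorname{Reg}_{\theta,r}(\hat{\boldsymbol\pi})\le C\|e\|_{L^2}^2 .$$
*Moreover, every policy satisfies $\operatorname{Reg}_{\theta,r}(\boldsymbol\pi)\ge c\|\boldsymbol\pi-\boldsymbol\pi^\star\|_{L^2}^2$.*

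The proof is in Appendix A.

## V. STATISTICAL LEARNING OF WORLD MODELS IN CLOSED LOOP

### A. MULTISCALE FITTING

Fix an even real Schwartz function $K$ whose Fourier transform is compactly supported and equals one on the unit ball. Let $K_h=h^{-d}K(\cdot/h)$, periodized when used as a function on a torus. Put $n_\tau=2\pi\lceil\tau^{-1/2}\rceil$ and
$$\Lambda=\{0\}\cup\{\pm n_\tau \mathbf e_i\}\cup\{\pm n_\tau(\mathbf e_i+\mathbf e_j):i<j\}.$$
The dictionary $\mathcal F$ has two families, with arbitrary centers $u,u'\in\mathbb T^d$. Each member $\Phi$ is assigned a size $t_\Phi$:
$$\begin{aligned}
\Phi&=h^\sigma K_h(x-u)\,e^{i\ell\cdot(y-x)}, && h\le1,\ \ell\in\Lambda, && t_\Phi=h^\sigma,\\
\Phi&=\tau^{\sigma/2}(hh')^\sigma K_h(x-u)K_{h'}(y-u'), && h,h'\le\sqrt\tau, && t_\Phi=\tau^{-\sigma/2}(hh')^\sigma .
\end{aligned} \tag{4}$$
Set $\|J\|_{\mathcal F}=\sup_{\Phi\in\mathcal F}|\int\Phi J|$.

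> **Algorithm 1.**
>
> *World model.* Choose $(\hat\theta,\hat\mu)\in\Theta\times\mathcal M$ that minimizes, to within $\delta_N$,
> $$\sup_{\Phi\in\mathcal F:\ t_\Phi\ge\delta_N}\Big|\frac1N\sum_{i=1}^N\Phi(x_i,y_i)-\int\Phi\,J_{\theta,\mu}\Big| .$$
> *Planning.* Given $r$, solve (3) for $\hat\theta$ and return its optimal policy $\hat{\boldsymbol\pi}_r$.

Searching a countable $L^1$-dense family of the densities $J_{\theta,\mu}$ makes this choice measurable. For trajectory data we take $B'=B'_\tau$ so large that $\mathcal M$ contains the invariant density of every $q_\theta$. Appendix F shows that this is possible.

**Lemma V.1 (Accuracy of the fit).** *For independent transitions, with probability at least $1-N^{-2}$,*
$$\|J_{\hat\theta,\hat\mu}-J_{\theta,\mu}\|_{\mathcal F}\le C\delta_N .$$
*For one trajectory the same holds with a constant $C_\tau$, where $\mu$ is the invariant density of $q_\theta$.*

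### B. SEPARATING THE BLOCKS OF THE GENERATOR

The next theorem is the core of the paper. It takes the place of the block-separation assumption. For $(\theta_1,\mu_1),(\theta_2,\mu_2)\in\Theta\times\mathcal M$, write $\delta f=f_1-f_2$, $\delta G=G_1-G_2$, $\kappa=\epsilon_1-\epsilon_2$, and
$$\Xi=\|J_{\theta_1,\mu_1}-J_{\theta_2,\mu_2}\|_{\mathcal F},\qquad
\mathcal E=\|\delta f+\beta\,\delta G\|_\infty+\big\||\nabla\beta|\,\delta G\big\|_\infty+|\kappa| .$$

**Theorem V.2 (Global stability).** *There is $\tau_0>0$, depending only on $d,s,B,\beta$, such that the following hold for all $\tau\le\tau_0$ and all such pairs.*

*(i) For $0<h\le\sqrt\tau$,*
$$\mathcal E+\tau^{(m-1)/2}\|\delta G\|_\infty\le C\big(h^s+h^{-\sigma-2}\,\Xi\big).$$
*In particular, $\theta\mapsto q_\theta$ is injective on $\Theta$.*

*(ii) If $\beta$ is Morse, then for $\sqrt\tau\le h\le1$,*
$$\mathcal E\le C\big(h^s+h^{-\sigma}\tau^{-1}\,\Xi\big).$$

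*Proof sketch.* If (i) fails, we zoom in at the diffusion length $\sqrt\tau$ around a point where the two models differ most. In the limit, $\beta$ becomes a non-constant polynomial, and the normalized difference solves a linear equation on $\mathbb R^d$.

A Fourier argument shows that every solution of polynomial growth is a polynomial. Polynomials are excluded by a reversal symmetry: a segment $[x,y]$ is crossed in one direction under the action $\beta(x)$ and in the other under $\beta(y)$. It remains to rule out escape to high frequencies. This is done by reading the coefficients off the singularities at the two ends of the transition. Part (ii) uses a similar cancellation between the frequencies $\ell$ and $-\ell$. Appendices B–E give the details. ∎

## VI. END-TO-END FINITE-SAMPLE GUARANTEES

**Theorem VI.1 (Upper bounds).** *Let Assumptions III.1 and III.2 hold and let $\tau\le\tau_0$. Each of the following has probability at least $1-N^{-2}$.*

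*(i) From independent transitions or from one trajectory,*
$$\|\hat f-f\|_\infty+\|\hat G-G\|_\infty+|\hat\epsilon-\epsilon|\le C_\tau\Big(\frac{\log N}{N}\Big)^{\frac{s}{2s+d+4}},$$
$$\sup_{r\in\mathcal R}\operatorname{Reg}_{\theta,r}(\hat{\boldsymbol\pi}_r)\le C_\tau\Big(\frac{\log N}{N}\Big)^{\frac{2s}{2s+d+4}} .$$

*(ii) If $\beta$ is Morse and the transitions are independent, then, with $C$ independent of $\tau$,*
$$\sup_{r\in\mathcal R}\operatorname{Reg}_{\theta,r}(\hat{\boldsymbol\pi}_r)\le C(\log N)^{\mathbf 1\{d=2\}}\left[\Big(\frac{\log N}{N\tau^2}\Big)^{\frac{2s}{2s+d}}+\Big(\frac{\log N}{N}\Big)^{\frac{2s}{2s+d+4}}\right].$$

**Theorem VI.2 (Lower bounds).** *Let the reward $r(x,a)=\sin(2\pi\, \mathbf e_1\cdot x)-a^2/2$ and the noise level $\epsilon=1/2$ be known. Let $\mathfrak R$ be the infimum, over all learners, of the worst-case expected regret over $(f,G,1/2)\in\Theta$. The following hold for all $N\ge2$ and $\tau\le1$.*

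*(i) For transitions logged by $\beta$, under either sampling scheme,*
$$\mathfrak R\ge c\,\min\Big\{1,\ (N\tau^2)^{-\frac{2s}{2s+d}}+N^{-\frac{2s}{2s+d+4}}\Big\}. \tag{5}$$

*(ii) If the learner may choose every starting state and every held action, adaptively and at random, then $\mathfrak R\ge c_\tau N^{-2s/(2s+d+4)}$.*

*(iii) If the learner is given only the exact closed-loop drift $f+\beta G$, at every state, then $\mathfrak R\ge c$.*

Both theorems are proved in Appendix F. By Theorems VI.1(i) and VI.2(ii), at a fixed hold time the freedom to reset and perturb the system improves the regret by at most constant and logarithmic factors.

**Corollary VI.3 (Choice of the hold time).** *For Morse $\beta$, independent transitions and $\tau\le\tau_0$, the right side of (5) is the minimax regret up to logarithmic factors. For given $N$, it has its smallest order exactly when $\tau\gtrsim N^{-2/(2s+d+4)}$. For a given total duration $T=N\tau$, it is minimized at $\tau\asymp T^{-2/(2s+d+2)}$, where it has order $T^{-2s/(2s+d+2)}$.*

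*Proof.* Regret never exceeds $4/\rho$, so Theorem VI.1(ii) also holds in expectation. The remaining claims follow by balancing the two terms of (5). ∎

## VII. EXAMPLES

**Linear SDE.** The mechanism is already visible on the real line. Take $dX_t=(kX_t+ga)\,dt+\sqrt{2\epsilon}\,dW_t$ with $\beta(x)=-x$ and known $\epsilon$. Drift measurements reveal only $k-g$. The conditional variance of a transition is
$$\epsilon(e^{2k\tau}-1)/k=2\epsilon\tau\big(1+k\tau+O(\tau^2)\big).$$
It depends on the open-loop pole $k$, because the feedback is inactive during the hold. A relative effect of order $\tau$ explains the effective sample size $N\tau^2$.

**Constant policies and long holds.** A constant $\beta$ leaves (1) unresolved. For $G=0$, the constant drifts $f=0$ and $f=\mathbf e_1/\tau$ have the same kernel on $\mathbb T^d$. So neither non-constancy of $\beta$ nor an upper bound on $\tau$ can be dropped.

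**Two inputs.** On $\mathbb R^2$, let $\beta(x)=x$ and let the drift be $k\Omega(x-a)$, where $\Omega$ is the rotation by a right angle. During a hold, the drift rotates the state about its starting point. The transition law is therefore $\mathcal N(x,2\epsilon\tau I)$ for every $k$. An extension to several inputs must deal with this obstruction.

## VIII. CONCLUSION

For single-input control-affine diffusions, a deterministic sample-and-hold controller generates enough information to learn the optimal continuous-time policy. At a fixed hold time it achieves the best possible exponent. As the hold time shrinks, the cost of not exploring is described by (5).

**Limitations and Open Questions**

*Model.* We assume a periodic state space, isotropic noise, one input and $s>d/2+5$. Saturated logging policies violate Assumption III.2.

*Analysis.* The constants in Theorem V.2(i) come from compactness and are not explicit. The upper and lower bounds differ by logarithms. For trajectory data, the upper bound is proved only at fixed $\tau$.

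*Algorithm.* Algorithm 1 is a nonconvex fit, and we make no claim about its running time.

## APPENDIX

### A. CONTROL ESTIMATES

*Proof of Proposition IV.1.* By Aronson's bounds and the semigroup property, the kernel of $R^{\boldsymbol\pi}=(\rho-L^{\boldsymbol\pi})^{-1}$ is bounded below by $c$ and above by an integrable function of $x-y$, uniformly in $\boldsymbol\pi$. Hence $R^{\boldsymbol\pi}$ is bounded on $L^2$, and
$$c\int g\le\int R^{\boldsymbol\pi}g\le C\int g\qquad(g\ge0). \tag{6}$$

We have $|V^\star|\le2/\rho$, and (3) gives $|\Delta V^\star|\le C(1+|\nabla V^\star|)$. The $W^{2,p}$ estimate with $p>d$ and interpolation then give $\|\nabla V^\star\|_\infty+\|\Delta V^\star\|_\infty\le C$. The same holds for $\hat V$.

Put $w=\hat V-V^\star$, $\lambda=G\cdot\nabla V^\star$ and $\hat\lambda=\hat G\cdot\nabla\hat V$. Write $\mathcal D(\hat\lambda,\cdot)-\mathcal D(\lambda,\cdot)=\bar a(\hat\lambda-\lambda)$ with $|\bar a(x)|\le1$. Subtracting the two HJB equations yields
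$$(\rho-L^{\bar a})w=(\hat\epsilon-\epsilon)\Delta\hat V+\big(\hat f-f+\bar a(\hat G-G)\big)\cdot\nabla\hat V,$$
and the right side is bounded pointwise by $Ce$. The maximum principle and the $W^{2,p}$ estimate give $\|w\|_{C^1}\le C\|e\|_\infty$. The resolvent bound gives $\|w\|_{L^2}\le C\|e\|_{L^2}$. Testing the equation against $w$ gives the same bound for $\nabla w$. Thus $\|\hat\lambda-\lambda\|_{L^2}\le C\|e\|_{L^2}$.

For any policy, $V^\star-V^{\boldsymbol\pi}=R^{\boldsymbol\pi}\Gamma$ with $\Gamma=\mathcal D(\lambda,\cdot)-\boldsymbol\pi\lambda-r(\cdot,\boldsymbol\pi)$. Strong concavity gives $\Gamma\ge\frac12|\boldsymbol\pi-\boldsymbol\pi^\star|^2$. For $\boldsymbol\pi=\hat{\boldsymbol\pi}$,
$$\Gamma=\mathcal D(\lambda,\cdot)-\mathcal D(\hat\lambda,\cdot)-\partial_\lambda\mathcal D(\hat\lambda,\cdot)(\lambda-\hat\lambda)\le\tfrac12|\lambda-\hat\lambda|^2 .$$
Both regret bounds now follow from (6). ∎

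### B. FUNCTION SPACES AND RESCALING

Let $\langle x\rangle=(1+|x|^2)^{1/2}$, and let $\mathcal C^\alpha_M$ have norm $\|u\|_{\alpha,M}=\|\langle x\rangle^{-M}u\|_\alpha$. Fix $\chi\in C_c^\infty$ equal to one on the unit ball, and put $\chi_z=\chi(\cdot-z)$. We use the following standard facts [18], [19].

**(F1)** If $\gamma>|\alpha|$, then $\|uv\|_{\alpha,M+M'}\le C\|u\|_{\alpha,M}\|v\|_{\gamma,M'}$. Also, $\|u\|_{\alpha,M}\asymp\sup_z\langle z\rangle^{-M}\|\chi_zu\|_\alpha$.

**(F2)** For $\alpha'<\alpha$, the embedding $\mathcal C^\alpha_M\subset\mathcal C^{\alpha'}_{M+1}$ is compact.

**(F3)** For $\alpha<0$, $\|u\|_\alpha\asymp\sup_{\lambda\le1}\lambda^{-\alpha}\|K_\lambda*u\|_\infty$. With any other Schwartz kernel in place of $K$, the supremum is at most $C\|u\|_\alpha$.

**Lemma A.1.** *Let $L$ be $\epsilon\Delta+b\cdot\nabla$ or its transpose, where $b$ is complex-valued, $\|b\|_s\le C$, and $\epsilon,\epsilon'\in[1/B,B]$. For $1-s<\alpha\le\gamma<s$ and $0<t\le1$,*
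$$\|e^{tL}u\|_{\gamma,M}\le Ct^{-(\gamma-\alpha)/2}\|u\|_{\alpha,M},$$
$$\|(e^{tL}-e^{t\epsilon'\Delta})u\|_{\alpha,M}\le C(\|b\|_s+|\epsilon-\epsilon'|)\|u\|_{\alpha,M}.$$
*If $b$ is affine in a parameter $a\in\mathbb C$, then $e^{tL}$ is entire in $a$.*

*Proof.* Conjugation by the weight turns $L$ into $\epsilon\Delta$ plus an operator that maps $\mathcal C^\gamma$ boundedly to $\mathcal C^{\gamma-1}$, by (F1). The first bound is classical for the heat semigroup without weights. For $\gamma-\alpha\le1$, the $n$th term of the Duhamel series therefore has norm at most $C^{n+1}t^{(n-\gamma+\alpha)/2}/\sqrt{n!}$. Summing proves the bound and the analyticity. The semigroup property extends the bound to larger $\gamma-\alpha$. The second bound follows from one Duhamel step and the boundedness of $\partial_\epsilon e^{t\epsilon\Delta}=t\Delta e^{t\epsilon\Delta}$. ∎

**Rescaling.** We measure length in units of $\sqrt\tau$ and time in units of $\tau$. Put
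$$\tilde f=\sqrt\tau f(\sqrt\tau\,\cdot),\quad \tilde G=\sqrt\tau G(\sqrt\tau\,\cdot),\quad \tilde\beta=\beta(\sqrt\tau\,\cdot),\quad\tilde\mu=\mu(\sqrt\tau\,\cdot),$$
and $\tilde q(x,y)=\tau^\sigma q(\sqrt\tau x,\sqrt\tau y)$. The torus now has side $\tau^{-1/2}$, and $\|\tilde f\|_s+\|\tilde G\|_s\le C\sqrt\tau$. We identify kernels with operators on this torus and set $Q=\tilde q_1-\tilde q_2$.

Let $P^{k,a}_t$ be the semigroup of $\epsilon_k\Delta+(\tilde f_k+a\tilde G_k)\cdot\nabla$. Then $\tilde q_k\psi(x)$ is the value of $P_1^{k,a}\psi(x)$ at $a=\tilde\beta(x)$. Write $\oint$ for $\frac1{2\pi i}\int_{|a|=2}da$. Cauchy's formula gives
$$\tilde q_k\psi=\oint\frac{P_1^{k,a}\psi}{a-\tilde\beta}. \tag{7}$$
Consequently, $\tilde q_k$ and $\tilde q_k^\top$ map $\mathcal C^\alpha$ to $\mathcal C^\gamma$ for the exponents of Lemma A.1, uniformly in $\tau$.

Define
$$D=\sup_\psi\big(\|Q\psi\|_{-\sigma}+\|Q^\top\psi\|_{-\sigma}\big).$$
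Here $\psi$ ranges over periodizations of smooth functions that are supported in some ball of radius one and have $\mathcal C^{\sigma+1}$ norm at most one.

**Lemma A.2.** $D\le C\tau^{-\sigma/2}\,\Xi$.

*Proof.* Put $\tilde J=\tilde\mu_1\tilde q_1-\tilde\mu_2\tilde q_2$ and $\delta\tilde\mu=\tilde\mu_1-\tilde\mu_2$. For $\lambda,\lambda'\le1$, the two families in (4) give
$$\lambda^\sigma\|K_\lambda*\delta\tilde\mu\|_\infty\le\tau^{-\sigma/2}\Xi,\qquad(\lambda\lambda')^\sigma\|(K_\lambda\otimes K_{\lambda'})*\tilde J\|_\infty\le\tau^{-\sigma/2}\Xi .$$
Before periodization, the Littlewood–Paley pieces $\psi_j$ of $\psi$ satisfy $\psi_j=K_{c2^{-j}}*\psi_j$ and $\sum_j2^{j\sigma}\|\psi_j\|_{L^1}\le C$. The same is true for $\psi/\tilde\mu_1$. By (F3), each of $\delta\tilde\mu$, $\tilde J\psi$ and $\tilde J^\top(\psi/\tilde\mu_1)$ has $\mathcal C^{-\sigma}$ norm at most $C\tau^{-\sigma/2}\Xi$. Now apply (F1) and (7) to the identities
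$$Q\psi=\frac{\tilde J\psi-\delta\tilde\mu\;\tilde q_2\psi}{\tilde\mu_1},\qquad Q^\top\psi=\tilde J^\top\frac{\psi}{\tilde\mu_1}-\tilde q_2^\top\frac{\delta\tilde\mu\;\psi}{\tilde\mu_1}.\qquad∎$$

### C. A LIOUVILLE THEOREM

For a vector field $v$ on $\mathbb R^d$, let
$$T_v\psi=\int_0^1e^{(1-t)\epsilon\Delta}\big(v\cdot\nabla e^{t\epsilon\Delta}\psi\big)\,dt .$$

**Lemma A.3.** *Let $p$ be a non-constant polynomial and $\kappa\in\mathbb R$. Let $v_0,v_1$ be vector fields in some space $\mathcal C^\alpha_M$. If*
$$T_{v_0}\psi+p\,T_{v_1}\psi+\kappa\Delta e^{\epsilon\Delta}\psi=0\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^d), \tag{8}$$
*then $v_0=v_1=0$ and $\kappa=0$.*

*Proof.* After a dilation we may take $\epsilon=1$. For $\ell\in\mathbb R^d$, the functions $\chi(x/R)e^{i\ell\cdot x}$ converge to $e^{i\ell\cdot x}$ in every $\mathcal C^\gamma_1$ as $R\to\infty$. So (8) holds for $\psi=e^{i\ell\cdot x}$, and it becomes
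$$S_\ell(i\ell\cdot v_0)+p\,S_\ell(i\ell\cdot v_1)=\kappa|\ell|^2 . \tag{9}$$
Here $S_\ell$ is the Fourier multiplier, in the frequency variable $k$, with the positive symbol
$$\int_0^1e^{-tz}dt=\frac{1-e^{-z}}z,\qquad z=|k|^2+2\ell\cdot k .$$

**The fields are polynomials.** Let $n\ge1$ be the degree of $p$ and $\bar p$ its top homogeneous part. In this step, hats denote Fourier transforms. Transforming (9) and applying Leibniz' rule gives, as distributions on $\{k\ne0\}$,
$$\frac{1-e^{-z}}z\,\ell\cdot\hat v_0+\sum_{|\nu|\le n}\frac1{\nu!}\Big[(i\partial_k)^\nu\frac{1-e^{-z}}z\Big]\,\ell\cdot\widehat{(\partial^\nu p)v_1}=0 . \tag{10}$$

For $|\nu|\le n$, the function $z^{n+1}\partial_k^\nu(1/z)$ is a polynomial in $(k,\ell)$ of degree at most $n$ in $\ell$. The polynomial $z^{n+1}e^z\partial_k^\nu(e^{-z}/z)$ has degree $n+|\nu|$ in $\ell$, with top part $(2\ell\cdot k)^n(-2\ell)^\nu$. Multiplying (10) by $z^{n+1}$ therefore gives
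$$\mathsf A(\ell)=e^{-z}\,\mathsf B(\ell),$$
where $\mathsf A,\mathsf B$ are polynomials in $\ell$ whose coefficients are distributions on $\{k\neq0\}$. The degree of $\mathsf B$ is at most $2n+1$, and its part of that degree is
$$\mathsf B_{\rm top}(\ell)=(2\ell\cdot k)^n\,\bar p(-2i\ell)\;\ell\cdot\hat v_1 .$$

Apply $\partial_{\ell_j}^{\,n'}$ with $n'>\deg\mathsf A$. This gives $(\partial_{\ell_j}-2k_j)^{n'}\mathsf B=0$, whose part of degree $2n+1$ reads $(-2k_j)^{n'}\mathsf B_{\rm top}=0$. Since $j$ is arbitrary, $\mathsf B_{\rm top}=0$ on $\{k\ne0\}$.

Given $k_0\ne0$, choose a basis of vectors $\ell$ with $(\ell\cdot k_0)\,\bar p(\ell)\ne0$. It follows that $\hat v_1=0$ near $k_0$. Then (10) gives $\hat v_0=0$ near $k_0$. Both transforms are supported at the origin, so $v_0$ and $v_1$ are polynomials.

**The polynomials vanish.** For a polynomial $g$, we have $S_\ell g(x)=\int_0^1(e^{t\Delta}g)(x+2it\ell)\,dt$. Thus (9) is a polynomial identity in $\ell$, and we may substitute $2i\ell=y-x$. With the line integral
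$$I[w](x,y)=\int_0^1(y-x)\cdot w\big(x+t(y-x)\big)\,dt,$$
the result is
$$\big(I[v_0]+\cdots\big)+p(x)\big(I[v_1]+\cdots\big)=-\tfrac\kappa2|x-y|^2 . \tag{11}$$
In each bracket, the dots come from $e^{t\Delta}-1$ and have lower total degree in $(x,y)$ than the displayed term.

The polynomial $I[w]$ is antisymmetric in $(x,y)$. If $w\neq0$ is homogeneous of degree $j$, then $I[w]$ is homogeneous of degree $j+1$. It is nonzero, because $\nabla_yI[w]=w(x)$ at $y=x$.

Suppose that $v_1\ne0$, with top part $w_1$ of degree $j$. Since $n+j+1\ge2$, (11) forces $\deg v_0\le n+j$. Let $w_0$ be the part of $v_0$ of degree $n+j$. The part of (11) of degree $n+j+1$ is
$$I[w_0]+\bar p(x)\,I[w_1]=-\tfrac{\kappa'}2|x-y|^2,$$
where $\kappa'=\kappa$ if $n+j=1$ and $\kappa'=0$ otherwise. Exchange $x$ and $y$ and add:
$$\big(\bar p(x)-\bar p(y)\big)\,I[w_1](x,y)=-\kappa'|x-y|^2 .$$
The left side is a nonzero polynomial, so $\kappa'\ne0$ and $\bar p$ is linear. Since $d\ge2$, there are then $x\ne y$ with $\bar p(x)=\bar p(y)$, a contradiction.

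Hence $v_1=0$. The terms of (9) that are linear in $\ell$ now give $\int_0^1e^{t\Delta}v_0\,dt=0$. The top part of $v_0$ must vanish, so $v_0=0$, and finally $\kappa=0$. ∎

### D. STABILITY BELOW THE DIFFUSION LENGTH

We work in rescaled units. For a base point $z\in\mathbb R^d$, set
$$\omega(z)=\sum_{1\le|\nu|\le m}|\partial^\nu\tilde\beta(z)|,\qquad p_z=\frac{\tilde\beta-\tilde\beta(z)}{\omega(z)},$$
$$v_0^z=\delta\tilde f+\tilde\beta(z)\,\delta\tilde G,\qquad v_1^z=\omega(z)\,\delta\tilde G .$$
Assumption III.2 gives $c\tau^{m/2}\le\omega\le C\sqrt\tau$. Hence $|\partial^\nu p_z|\le C_\nu\tau^{(|\nu|-m)/2}$ for $|\nu|\ge m$. Taylor's formula then gives, for every $\nu$,
$$|\partial^\nu p_z(x)|\le C_\nu\langle x-z\rangle^m,\qquad\omega(x)\le C\omega(z)\langle x-z\rangle^m . \tag{12}$$

Fix $\alpha=-\sigma-2$ and define
$$A=|\kappa|+\sup_z\sum_{j=0,1}\big(\|\chi_zv_j^z\|_\alpha+\|\chi_z\operatorname{div}v_j^z\|_\alpha\big).$$
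Note that $A\le C$.

**Proposition A.4.** *There are $\tau_0$ and $C$, depending only on $d,s,B,\beta$, such that $A\le CD$ for all $\tau\le\tau_0$ and $\theta_1,\theta_2\in\Theta$.*

*Proof.* **An exact representation.** Fix $z$. Put $E_0=v_0^z\cdot\nabla+\kappa\Delta$ and $E_1=v_1^z\cdot\nabla$. At the action $a=\tilde\beta(x)$, the two generators differ by $E_0+p_z(x)E_1$, with $x$ frozen. The formulas of Duhamel and Cauchy give
$$Q\psi=\sum_{j=0,1}\oint g_j^a\,F_j^a\psi,\qquad Q^\top\psi=\sum_{j=0,1}\oint(F_j^a)^\top(g_j^a\psi), \tag{13}$$
where
$$g_j^a=\frac{(p_z)^j}{a-\tilde\beta},\qquad F_j^a=\int_0^1P^{1,a}_{1-t}\,E_j\,P_t^{2,a}\,dt .$$

**Compactness.** Suppose the claim fails. Then there are $\tau_n\to0$ and pairs of models with $A_n>nD_n$. Choose base points at which the expression defining $A_n$ is at least $A_n/2$, and translate them to the origin. Let $v_{j,n}$ and $\kappa_n$ be the corresponding $v_j^z$ and $\kappa$, divided by $A_n$. We normalize $E_j$ and $F_j^a$ in the same way. Then
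$$|\kappa_n|+\sum_j\big(\|\chi v_{j,n}\|_\alpha+\|\chi\operatorname{div}v_{j,n}\|_\alpha\big)\ge\tfrac12 . \tag{14}$$

A change of base point acts by $v_0^z=v_0^x+p_x(z)v_1^x$ and $v_1^z=\frac{\omega(z)}{\omega(x)}v_1^x$. By (12) and (F1), $v_{j,n}$ and $\operatorname{div}v_{j,n}$ are therefore bounded in $\mathcal C^\alpha_m$.

Since $s>\sigma+5$, we can fix $\alpha'\in(\alpha-1,\alpha)$ and $\gamma$ with $|\alpha'|+3<\gamma<s$. By (F2) and (12), the following hold along a subsequence.

- $v_{j,n}\to v_j$ and $\operatorname{div}v_{j,n}\to\operatorname{div}v_j$ in $\mathcal C^{\alpha'}_{m+1}$.
- $\kappa_n\to\kappa_\infty$, $\tilde\beta(0)\to\beta_\infty\in[-1,1]$, and both noise levels converge.
- $p_z$ converges in $\mathcal C^\gamma_{m+1}$ to a polynomial $p$ of degree at most $m$. It is non-constant, because $\sum_{1\le|\nu|\le m}|\partial^\nu p(0)|=1$.
- $g_j^a\to p^j/(a-\beta_\infty)$ in $\mathcal C^\gamma_{m+1}$, uniformly on $|a|=2$.

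Fix $\psi\in C_c^\infty(\mathbb R^d)$. Its periodizations $\psi_n$ converge to $\psi$ in $\mathcal C^\gamma_1$. A finite partition of unity and $D_n/A_n\to0$ give
$$U_n:=Q\psi_n/A_n\to0,\qquad U_n':=Q^\top\psi_n/A_n\to0\qquad\text{in }\mathcal C^{-\sigma}=\mathcal C^{\alpha+2}. \tag{15}$$

**The weak limit is zero.** The rescaled drifts tend to zero. By Lemma A.1, the semigroups converge in operator norm to heat semigroups, uniformly in $t\le1$ and $|a|=2$. Since $A_n\le C$, (15) gives $Q\psi_n\to0$. By (7), the two noise levels must then have the same limit $\epsilon$.

Passing to the limit in the first identity of (13) gives (8) for $v_0,v_1,\kappa_\infty$. By Lemma A.3, all three vanish. Thus
$$\kappa_n\to0,\qquad v_{j,n}\to0\ \text{ and }\ \operatorname{div}v_{j,n}\to0\ \text{ in }\mathcal C^{\alpha'}_{m+1}. \tag{16}$$
To contradict (14), we must improve $\alpha'$ to $\alpha$ locally.

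**The two endpoints.** Each of $F_j^a\psi_n$ and $(F_j^a)^\top(g_j^a\psi_n)$ has the form $w=\int_0^1e^{(1-t)L}\phi_t\,dt$, with $L$ as in Lemma A.1. The sources are, respectively,
$$\phi_t=E_jP_t^{2,a}\psi_n\qquad\text{and}\qquad\phi_t=E_j^\top(P_t^{1,a})^\top(g_j^a\psi_n).$$
The functions to which $E_j$ and $E_j^\top$ are applied are bounded in $\mathcal C^\gamma_{m+1}$. Their time derivatives are bounded in $\mathcal C^{\gamma-2}_{m+1}$. Since $\gamma-3>|\alpha'|$, (F1) and (16) show that $\phi_t$ and $\partial_t\phi_t$ tend to zero in $\mathcal C^{\alpha'}_M$, with $M=2m+2$, uniformly in $t$ and $a$.

Integration by parts in time gives
$$Lw=-\phi_1+e^L\phi_0+\int_0^1e^{(1-t)L}\partial_t\phi_t\,dt .$$
Because $\alpha+1-\alpha'<2$, Lemma A.1 yields $w\to0$ in $\mathcal C^{\alpha+1}_M$ and $Lw+\phi_1\to0$ in $\mathcal C^\alpha_M$. The lower-order part of $Lw$ also tends to zero in $\mathcal C^\alpha_M$. Hence
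$$\epsilon_k\Delta w+\phi_1\to0\quad\text{in }\mathcal C^\alpha_M,$$
where $\epsilon_k$ is the noise level in $L$.

Now apply $\Delta$ to both identities in (13), divided by $A_n$. The left sides tend to zero in $\mathcal C^\alpha$ by (15). In the first identity, the terms in which a derivative falls on $g_j^a$ tend to zero locally in $\mathcal C^\alpha$, since $w\to0$ in $\mathcal C^{\alpha+1}_M$.

Only the terms $\phi_1$ remain. In them, the smooth factors converge locally in $\mathcal C^{\gamma-1}$, while $v_{j,n}$ and $\operatorname{div}v_{j,n}$ stay bounded in $\mathcal C^\alpha_m$. So we may replace the smooth factors by their limits. Using $\kappa_n\to0$ and $\oint(a-\beta_\infty)^{-1}=1$, we find, locally in $\mathcal C^\alpha$ and for every $\psi\in C_c^\infty$,
$$\begin{aligned}
(v_{0,n}+p\,v_{1,n})\cdot\nabla e^{\epsilon\Delta}\psi&\to0,\\
\sum_{j=0,1}\Big[(\operatorname{div}v_{j,n})\,e^{\epsilon\Delta}(p^j\psi)+v_{j,n}\cdot\nabla e^{\epsilon\Delta}(p^j\psi)\Big]&\to0 .
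\end{aligned} \tag{17}$$

**Pointwise inversion.** At a point $y$, the expressions in (17) are linear forms in
$$(v_{0,n},\,v_{1,n},\,\operatorname{div}v_{0,n},\,\operatorname{div}v_{1,n})(y)\in\mathbb R^{2d+2}.$$
Their coefficients are smooth in $y$ and independent of $n$. Suppose that all these forms vanish on a vector $(u_0,u_1,c_0,c_1)$. The first family gives $u_0=-p(y)u_1$. Writing out the heat kernel in the second family gives
$$c_0+c_1p(x)+\frac{p(x)-p(y)}{2\epsilon}\,u_1\cdot(x-y)=0\qquad\text{for all }x .$$
The top degree in $x$ forces $u_1=0$. Then $u_0=0$, and $c_0=c_1=0$ because $p$ is non-constant.

So $2d+2$ of the forms are independent at $y$, and their coefficient matrix has a smooth inverse near $y$. Cover the support of $\chi$ by finitely many such neighborhoods. By (17) and (F1), $\chi v_{j,n}$ and $\chi\operatorname{div}v_{j,n}$ tend to zero in $\mathcal C^\alpha$. This contradicts (14). ∎

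*Proof of Theorem V.2(i).* Take a smooth kernel $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Let $\lambda=h/\sqrt\tau\le1$ and $\varphi_\lambda=\lambda^{-d}\varphi(\cdot/\lambda)$. By (F3), Proposition A.4 and Lemma A.2,
$$|\kappa|+|\varphi_\lambda*v_j^z(z)|\le C\lambda^{-\sigma-2}A\le C\tau\,h^{-\sigma-2}\,\Xi .$$

In the original units, mollification at scale $h$ changes $\delta f$ and $\delta G$ by at most $Ch^s$. Hence, at $x=\sqrt\tau z$,
$$|\delta f(x)+\beta(x)\delta G(x)|+\frac{\omega(z)}{\sqrt\tau}|\delta G(x)|+|\kappa|\le C\big(h^s+h^{-\sigma-2}\Xi\big).$$
Since $\omega(z)/\sqrt\tau\ge\max\{|\nabla\beta(x)|,\,c\tau^{(m-1)/2}\}$, the estimate follows. For injectivity, take $\mu_1=\mu_2=1$ and let $h\to0$. ∎

### E. STABILITY ABOVE THE DIFFUSION LENGTH

*Proof of Theorem V.2(ii).* Put $R=h/\sqrt\tau$ and $\zeta=h^s+h^{-\sigma}\tau^{-1}\Xi$. We may assume $\zeta\le1$. We may also assume $R\ge R_0$ for a large constant $R_0$, since otherwise part (i) at scale $\sqrt\tau$ gives the claim.

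**Characteristic functions.** For $\ell\in\Lambda\setminus\{0\}$, let $c_\ell^k(x)=\int e^{i\ell\cdot(y-x)}q_{\theta_k}(x,y)\,dy$. The held process is $x+\sqrt{2\epsilon_k}W_t+Y_t(x)$, where $Y_0=0$ and
$$\dot Y_t=\big(f_k+\beta(x)G_k\big)\big(x+\sqrt{2\epsilon_k}W_t+Y_t\big).$$
By Gronwall's lemma, $Y_\tau$ and its $x$-derivatives up to order $\lfloor s\rfloor$ are bounded by $C\tau$ on every path. Since $|\ell|\le C\tau^{-1/2}$, the function $c_\ell^k$ is bounded in $\mathcal C^{\sigma+1}$ and equals $e^{-\epsilon_k\tau|\ell|^2}+O(\sqrt\tau)$.

The first family in (4) bounds $\mu_1c_\ell^1-\mu_2c_\ell^2$ and $\mu_1-\mu_2$ by $C\Xi$ in $\mathcal C^{-\sigma}$. By (F1) and (F3),
$$\|K_h*(c^1_\ell-c_\ell^2)\|_\infty\le Ch^{-\sigma}\Xi\le C\tau\zeta . \tag{18}$$
In particular $|\kappa|\le C_1\sqrt\tau+C\tau\zeta$, where $C_1$ does not depend on $B'$. If $C\zeta>1$ the claim is trivial, so we may assume $|\kappa|\le(C_1+1)\sqrt\tau$.

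**Expansion.** Pass to rescaled units, in which $2\pi\le|\ell|\le C$, and write $\epsilon=\epsilon_1$. Define
$$u=\delta\tilde f+\tilde\beta\,\delta\tilde G,\qquad H=\delta\tilde G\,\nabla\tilde\beta^\top,$$
$$A_0=\|u\|_\infty,\quad A_1=\|H\|_\infty+|\kappa|,\quad A_2=\tau\|\delta G\|_\infty,\quad\bar A=A_0+A_1+A_2 .$$
For a transition started at $x$, the two drifts at the point $z$ differ by
$$v^x(z)=u(z)+H(z)(x-z)+O\big(\sqrt\tau A_2|x-z|^2\big).$$

With $e_\ell(z)=e^{i\ell\cdot z}$ and $a=\tilde\beta(x)$, Duhamel's formula reads
$$Qe_\ell(x)=\int_0^1P_t^{1,a}\big[(v^x\cdot\nabla+\kappa\Delta)P_{1-t}^{2,a}e_\ell\big](x)\,dt .$$
By Lemma A.1, $P^{2,a}_{1-t}e_\ell=e^{-\epsilon(1-t)|\ell|^2}e_\ell+O(\sqrt\tau)$ in $C^2$. The process governed by $P^{1,a}$ has Girsanov density $1+O(\sqrt\tau)$ in $L^2$, relative to $x+Z_t$ with $Z_t=\sqrt{2\epsilon}W_t$. Cauchy–Schwarz now gives, uniformly in $x$,
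$$\Upsilon_\ell:=e^{\epsilon|\ell|^2}e_{-\ell}\,Qe_\ell=iM_\ell(\ell\cdot u)+M_\ell'H-\kappa|\ell|^2+O(\sqrt\tau\bar A), \tag{19}$$
where
$$M_\ell g(x)=\int_0^1e^{\epsilon t|\ell|^2}\,\mathbb E\big[e^{i\ell\cdot Z_t}g(x+Z_t)\big]dt,$$
$$M_\ell'H(x)=-i\int_0^1e^{\epsilon t|\ell|^2}\,\mathbb E\big[e^{i\ell\cdot Z_t}\,\ell^\top H(x+Z_t)Z_t\big]dt .$$
These are convolutions with measures whose total variations and first absolute moments are uniformly bounded. On constants they act by $M_\ell1=1$ and $M_\ell'H=\epsilon\,\ell^\top H\ell$.

**Cancelling the closed-loop drift.** Convolutions commute, so the displayed terms in $u$ cancel exactly in $M_{-\ell}\Upsilon_\ell+M_\ell\Upsilon_{-\ell}$. Let $S$ be convolution with $K_R$. We use three facts.

- By (18), $\|S\Upsilon_{\pm\ell}\|_\infty\le C\tau\zeta$.
- Since $\|\nabla Sg\|_\infty\le C\|g\|_\infty/R$, each convolution above acts on $Sg$ as it does on constants, up to an error $C\|g\|_\infty/R$.
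- By smoothness, $\|H-SH\|_\infty\le C\tau h^s$ and $\|u-Su\|_\infty\le C\sqrt\tau h^s$.

Applying $S$ to the combination therefore gives
$$\big\|\ell^\top(\epsilon H-\kappa I)\ell\big\|_\infty\le C\tau\zeta+C\big(A_1/R+\sqrt\tau\bar A\big).$$

The directions in $\Lambda$ determine a quadratic form, so the same bound holds for the symmetric part of $\epsilon H-\kappa I$. Testing on a unit vector orthogonal to $\nabla\tilde\beta$ bounds $|\kappa|$. A matrix of rank at most one satisfies $|H|\le\sqrt2\,|\operatorname{sym}H|$ in Frobenius norm. This proves the first inequality below. The second follows by applying $S$ to (19) itself:
$$A_1\le C\tau\zeta+C\big(A_1/R+\sqrt\tau\bar A\big),\qquad A_0\le C\sqrt\tau\zeta+C\big(A_0/R+A_1+\sqrt\tau\bar A\big). \tag{20}$$

**Critical points.** The critical set $\mathcal Z$ of $\beta$ is finite, and $|\nabla\beta|\ge c\operatorname{dist}(\cdot,\mathcal Z)$. In the original units, every ball of radius $h\le1$ thus contains a ball of radius $ch$ on which $|\nabla\beta|\ge ch$. On the larger ball, $\delta G$ is within $Ch^s$ of a polynomial of degree $\lfloor s\rfloor$. Equivalence of norms on such polynomials gives
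$$\|\delta G\|_\infty\le C\big(h^{-1}\big\||\nabla\beta|\,\delta G\big\|_\infty+h^s\big),$$
and hence $\sqrt\tau A_2\le C\tau\zeta+CA_1/R$.

Insert this in (20). The constants multiplying $A_0,A_1,A_2$ do not depend on $B'$. For large $R_0$ and small $\tau_0$, absorption gives
$$A_1\le C\tau\zeta+C\sqrt\tau A_0,\qquad A_0\le C\sqrt\tau\zeta+CA_1 .$$
One more absorption gives $A_1\le C\tau\zeta$ and $A_0\le C\sqrt\tau\zeta$. Finally, $\mathcal E\le A_0/\sqrt\tau+A_1/\tau\le C\zeta$. ∎

### F. END-TO-END FINITE-SAMPLE GUARANTEES

*Proof of Lemma V.1.* Aronson's bound gives $q_\theta\le C\tau^{-\sigma}$. For all $\Phi\in\mathcal F$ and $(\theta,\mu)\in\Theta\times\mathcal M$, it follows that
$$\|\Phi\|_\infty\le C/t_\Phi,\qquad\int|\Phi|\,J_{\theta,\mu}\le Ct_\Phi,\qquad\int|\Phi|^2J_{\theta,\mu}\le C .$$
Functions with $t_\Phi<\delta_N$ therefore contribute at most $C\delta_N$ to the norm.

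For $t_\Phi\ge\delta_N$, apply Bernstein's inequality to the real and imaginary parts:
$$\mathbb P\Big(\Big|\frac1N\sum_i\Phi(x_i,y_i)-\int\Phi J_{\theta,\mu}\Big|>t\Big)\le4\exp\Big(-\frac{cNt^2}{1+t/\delta_N}\Big). \tag{21}$$
These functions have scales $h,h'\ge\delta_N^{1/\sigma}$. They are thus Lipschitz in their parameters with a constant polynomial in $N$, and they admit a sup-norm $\delta_N$-net of size $N^C$. Taking $t=C\delta_N$ and a union bound shows that the criterion of Algorithm 1 is at most $C\delta_N$ at the truth, with the stated probability. The triangle inequality completes the independent case.

For a trajectory, Aronson's bounds give $c_\tau\le q_\theta\le C_\tau$. The invariant density $\mu=q_\theta^\top\mu$ obeys the same bounds, and (7) gives $\|\mu\|_{\sigma+1}\le C_\tau$. This fixes $B'_\tau$.

By Doeblin's condition, the chain of pairs $(x_i,y_i)$ has mixing time at most $C_\tau$. For a stationary, uniformly ergodic chain, Bernstein's inequality holds with the stationary variance and a constant depending only on the mixing time [20, Section 3]. This gives (21) with $c_\tau$ for a stationary start. For an arbitrary start, the law of $(x_i,y_i)_{i\ge2}$ is at most $C_\tau$ times the stationary law. The first pair changes the average by at most $C/(N\delta_N)\le C\delta_N$. The same argument then applies. ∎

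*Proof of Theorem VI.1.* Work on the event of Lemma V.1 and apply Theorem V.2 to the fitted and true models. Put
$$h_1=\delta_N^{2/(2s+d+4)},\qquad h_2=(\delta_N/\tau)^{2/(2s+d)} .$$

For (i), use Theorem V.2(i) with $h=h_1$, followed by Proposition IV.1. The finitely many $N$ with $h_1>\sqrt\tau$ are absorbed in $C_\tau$. Since $\tau_0$ does not depend on $B'$, this covers trajectories as well.

For (ii), note that $(h_2/h_1)^{2s+d}=(h_1/\sqrt\tau)^4$. If $h_1\le\sqrt\tau$, use Theorem V.2(i) at scale $h_1$. Otherwise $h_2>h_1>\sqrt\tau$, and we use part (ii) at scale $h_2$; the claim is trivial if $h_2>1$. In both cases $\mathcal E\le Ch^s$ with $h=\max\{h_1,h_2\}$. The model error in Proposition IV.1 then satisfies
$$e(x)\le C\min\{1,\ h^s/\operatorname{dist}(x,\mathcal Z)\}.$$
Hence $\|e\|_{L^2}^2\le Ch^{2s}$ for $d\ge3$, and $\|e\|_{L^2}^2\le Ch^{2s}\log N$ for $d=2$. ∎

*Proof of Theorem VI.2.* **Hypotheses.** Fix a nonzero smooth $\varphi$ supported in the ball of radius $1/2$. Let
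$$g=\Delta^2(\partial_2\varphi,-\partial_1\varphi,0,\dots,0).$$
This field is divergence-free, and its first component is nonzero.

For $h\le h_0$, with $h_0$ a small constant, place $n_h\asymp h^{-d}$ disjoint balls of radius $h/2$ in the slab $|\mathbf e_1\cdot x|\le1/8$. Call their centers $z_j$. For a small constant $\eta>0$ and $w\in\{0,1\}^{n_h}$, set
$$g_j=\eta h^sg\big((\cdot-z_j)/h\big),\qquad G_w=\sum_jw_jg_j,$$
extended periodically. We use two choices of autonomous drift:
$$\text{(I)}\quad f_w=-\beta G_w,\qquad\qquad\text{(II)}\quad f_w=-\sum_jw_j\beta(z_j)g_j .$$
Both families lie in $\Theta$ for small $\eta$.

At $w=0$ the optimal value is $V_0=\sin(2\pi\,\mathbf e_1\cdot x)/(\rho+2\pi^2)$, so $\partial_1V_0\ge c$ on the slab. For small $\eta$ the action constraint is inactive, and Proposition IV.1 gives
$$\boldsymbol\pi_w^\star=G_w\cdot\nabla V_0+O(\eta^2h^{2s}).$$

The Varshamov–Gilbert bound provides at least $2^{n_h/8}$ nonzero words which, together with $w=0$, are at mutual Hamming distance at least $n_h/8$. Their optimal policies are $c\eta h^s$-separated in $L^2$. By Fano's inequality [21, Theorem 2.5] and the last part of Proposition IV.1,
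$$\max_w\operatorname{KL}(\mathbb P_w\|\mathbb P_0)\le C\eta^2h^{-d}\quad\Longrightarrow\quad\mathfrak R\ge ch^{2s}, \tag{22}$$
once $\eta$ is fixed small enough. Here $\mathbb P_w$ is the law of the data.

By the chain rule, it suffices to bound the divergence of one transition, uniformly in its starting state $x$. We may lift the transition to $\mathbb R^d$, since projection decreases divergence.

**Family (I).** The closed-loop drift vanishes for every $w$, so (22) with $h=h_0$ proves (iii).

During a hold the drift is $(\beta(x)-\beta(X_t))G_w(X_t)$. By Girsanov's theorem, the divergence of the whole path is at most
$$C\eta^2h^{2s}\int_0^\tau\mathbb E|X_t-x|^2dt\le C\eta^2h^{2s}\tau^2 .$$
Taking $h=\min\{h_0,(N\tau^2)^{-1/(2s+d)}\}$ in (22) gives the first term of (5).

**Family (II).** Let $h\le\sqrt\tau$. Under a held action $a$, the drift is $v=\sum_jw_j(a-\beta(z_j))g_j$, which is divergence-free. Put $\varpi(z)=|z-x|+\sqrt\tau$ for part (i), where $a=\beta(x)$. Put $\varpi=1$ for part (ii), where $a$ is arbitrary. Then $v=\Delta^2\Psi$ with
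$$|v|\le C\eta h^s\min\{1,\varpi\},\qquad|\Psi|\le C\eta h^{s+4}\varpi .$$
Moving the derivatives onto the heat kernel gives
$$|e^{t\Delta/2}v|\le C\eta h^s\min\{1,h^4/t^2\}\,\varpi\qquad(0<t\le\tau). \tag{23}$$

Under $w=0$, the process $X$ is a Brownian motion. Let $\mathsf M=\int_0^\tau v(X_t)\cdot dX_t$. The Girsanov density equals $1+\mathsf M+\mathsf R$, and Itô's isometry gives $\mathbb E\mathsf R^2\le C(\eta h^s)^4$.

Given $X_\tau=x+\xi$, the process is a Brownian bridge with drift $(x+\xi-X_t)/(\tau-t)$. By Gaussian integration by parts, the centered part of this drift contributes to $\mathbb E[\mathsf M\mid X_\tau]$ only through $\operatorname{div}v=0$. Therefore
$$\mathbb E[\mathsf M\mid X_\tau=x+\xi]=\int_0^1\xi\cdot\big(e^{\tau t(1-t)\Delta/2}v\big)(x+t\xi)\,dt .$$
By (23), its absolute value is at most $C\eta h^{s+2}\tau^{-1}|\xi|\,\varpi(x+\xi)$.

The likelihood ratio of the endpoint is the conditional expectation of the Girsanov density. Using $\xi\sim\mathcal N(0,\tau I)$, $\operatorname{KL}\le\chi^2$ and $s\ge2$, the divergence of one transition is at most
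$$C\eta^2h^{2s+4}\quad\text{if }a=\beta(x),\qquad\qquad C\eta^2h^{2s+4}/\tau\quad\text{for arbitrary }a .$$

If $N^{-1/(2s+d+4)}\le\sqrt\tau$, take $h=\min\{h_0,N^{-1/(2s+d+4)}\}$ in (22). This gives the second term of (5). Otherwise the first term of (5) is the larger one. This proves (i).

For (ii), take $h=\min\{h_0,\sqrt\tau,(\tau/N)^{1/(2s+d+4)}\}$. ∎
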